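\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{titlesec}
\titleformat{\section}{\bfseries\centering}{\thesection.}{0.5em}{}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\tn}[1]{{\left\vert\kern-0.25ex\left\vert\kern-0.25ex\left\vert #1
 \right\vert\kern-0.25ex\right\vert\kern-0.25ex\right\vert}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Optimal Signal Strength for Reconstructing Sparse Additive ODE Networks Under a Separation Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

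\begin{abstract}
We ask how weak the edges of an additive system of ordinary differential equations can be if its graph is to be recovered exactly from noisy time-course data. There are $p$ variables, each with at most $s$ regulators, and $N=nR$ measurements from $R$ experiments with $n$ time points each. The regulatory functions have $\beta\ge2$ derivatives and the trajectories have $\beta+1$. We assume a separation condition, under which a small set of variables that omits a regulator cannot imitate the regulated derivative, and an upper eigenvalue bound on the true regulators. Irrepresentability is not required. When $s$ and $R$ are at most explicit small powers of $n/\log p$, we prove that the smallest recoverable regulatory effect has minimax order
\[
\big(\sqrt{\log p}/N\big)^{2\beta/(4\beta+5)}+\big(\log p/N\big)^{\beta/(2\beta+2)}.
\]
This is polynomially smaller than the effect required by Chen, Shojaie and Witten (2017). An exhaustive search attains this order. If separation holds for sets a constant factor larger, forward selection attains it in polynomial time up to a factor $\sqrt{\log 2s}$. Both procedures are tuned using $s$, the smoothness and the model constants.
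\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

Regulatory networks of genes or neurons are often described by ordinary differential equations (ODEs). When the form of the equations is unknown and there are many variables, a common choice is the additive system
\begin{equation}\label{eq:model}
X_j'(t)=\theta_{j0}+\sum_{k\in S_j}f_{jk}\big(X_k(t)\big),\qquad t\in[0,1],\quad j=1,\dots,p.
\end{equation}
The set $S_j$ lists the regulators of $X_j$. It may contain $j$, and it has at most $s$ elements. The system is run in $R\ge1$ experiments from unknown initial values, and we record
\begin{equation}\label{eq:data}
Y_i^{(r)}=X^{(r)}(t_i)+\epsilon_i^{(r)}\in\mathbb{R}^p,\qquad t_i=i/n,\quad i=1,\dots,n,\quad r=1,\dots,R.
\end{equation}
The goal is to recover the graph $(S_1,\dots,S_p)$. Whether this can be done depends on the minimum regulatory effect $f_{\min}$, which is the smallest $L^2$ norm of a centered term $f_{jk}(X_k)$ in \eqref{eq:model}.

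\citet{chen2017} proposed GRADE, a group lasso applied to the integrated form of \eqref{eq:model}. Their Theorem~2 treats $R=1$, trajectories of smoothness $\beta_1$, functions $f_{jk}$ of smoothness $\beta_2$, $\log p=O(n^\alpha)$ and $s=O(n^\gamma)$. Under eigenvalue and irrepresentability conditions, it gives exact recovery when
\begin{equation}\label{eq:grade}
f_{\min}\gtrsim s^{1/2}\,n^{2\gamma-(1-\alpha)e_0},\qquad e_0=\frac{\beta_1(2\beta_2-1)}{(2\beta_1+1)(2\beta_2+1)}.
\end{equation}
Later work has enlarged the model and refined the estimators. To our knowledge, it has not determined how large $f_{\min}$ must be.

In this paper we answer that question for smooth systems that satisfy a separation condition and an upper eigenvalue bound (Assumptions~\ref{as:smooth}--\ref{as:upper}). Let $N=nR$ and $\beta_1-1=\beta_2=\beta$, and define
\begin{equation}\label{eq:rho}
\rho(N,x)=\Big(\frac{\sqrt{x}}{N}\Big)^{\frac{2\beta}{4\beta+5}}+\Big(\frac{x}{N}\Big)^{\frac{\beta}{2\beta+2}}.
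\end{equation}
We show that $f_{\min}\gtrsim\rho(N,\log p)$ is necessary. It is also sufficient when $s$ and $R$ obey the polynomial growth bound \eqref{eq:range}, so in that range the threshold does not depend on $s$. If separation holds for sets a constant factor larger, a polynomial-time algorithm loses at most a factor $\sqrt{\log 2s}$. For $\beta=3$, the exponent of $n$ improves from at most $20/63$ in \eqref{eq:grade} to $6/17$ when $s$ and $R$ are bounded and $p$ is polynomial in $n$. This exceeds the optimal exponent $1/3$ for estimating the derivative of a curve with four derivatives \citep{stone1982}.

Section~\ref{sec:review} reviews related work. Section~\ref{sec:method} describes the procedures, and Section~\ref{sec:theory} states the upper and lower bounds. Section~\ref{sec:examples} verifies the assumptions for two families of systems, and Section~\ref{sec:discussion} discusses what remains open. The proofs are in the appendices.

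\section{LITERATURE REVIEW}\label{sec:review}

\subsection{Notation}

Let $\cL$ be the $L^2$ space of the uniform distribution on $\{1,\dots,R\}\times[0,1]$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\tn{U}^2=R^{-1}\sum_r\int_0^1U^{(r)}(t)^2dt$. We regard $X_k$ and $g(X_k)$ as elements of $\cL$, and write $U^\circ=U-\langle U,1\rangle$. The regulatory effects are
\[
a_{jk}=\tn{f_{jk}(X_k)^\circ}>0\quad(k\in S_j),\qquad f_{\min}=\min_j\min_{k\in S_j}a_{jk}.
\]
For an integer $\beta_2\ge2$, let $\cH$ be the Sobolev space on $[-1,1]$ with the norm
\[
\|g\|_{\cH}^2=\sum_{d<\beta_2}g^{(d)}(0)^2+\int_{-1}^1g^{(\beta_2)}(y)^2dy.
\]
Taylor's formula and the Cauchy--Schwarz inequality give $\sup|g'|\le2\|g\|_\cH$. The operator norm is $\|\cdot\|$, and an asterisk denotes an adjoint. Throughout, $p\ge2$ and $1\le s\le p$.

\subsection{Methods for differential equations}

When the equations have a known form, one may smooth the data and match derivatives \citep{varah1982} or integrals \citep{dattner2015}. For \eqref{eq:model}, \citet{henderson2014} and \citet{wu2014} combined derivative matching with sparsity penalties. \citet{chen2017} used integrals, because derivative estimates converge more slowly than trajectory estimates. \citet{zhang2022} estimate the trajectories and the additive terms jointly, and \citet{niranda2026} add a data-driven threshold to the integral approach.

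\citet{dai2022} allow pairwise interactions and prove selection consistency for a kernel method. They assume a bounded number of components, lasso-type design conditions, and an inverse Poincar\'e inequality that bounds the derivatives of the vector field by its $L^2$ norm. With a fixed constant, that inequality excludes the small oscillating functions that determine \eqref{eq:rho}, so their rates concern a different class. \citet{tsai2025} recover the graphs of Markov-switching systems whose components lie in a known finite-dimensional space. Minimax theory for estimating the vector field, rather than its graph, is developed by \citet{schotz2024a}, \citet{schotz2024b} and \citet{henneuse2025}.

\subsection{Methods for selection and testing}

In white noise models, variable selection is known to be governed by testing rates \citep{butucea2017,butucea2023}. Rates with two regimes also arise in sparse additive detection \citep{kotekal2023}. The exponent $2\beta/(4\beta+5)$ is that of signal detection in an inverse problem of degree one \citep{ingster2012}.

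The closest result in regression is due to \citet{wahl2014}. For dependent covariates observed without error, he compares bias-corrected norms of projections over all subsets. His sample size condition involves the testing rate and an additional power of $s$. Our separation condition is of the type given by his Proposition~1, and, as he does, we group the competing sets by the number of variables they miss.

Multiplying independent estimates in order to remove the bias of a squared norm goes back at least to \citet{bickel1988}. Forward selection followed by pruning is studied by \citet{ing2011}, and forward selection in additive models by \citet{zhong2020}. \citet{zhang2011} showed that $O(s)$ steps of orthogonal matching pursuit suffice under restricted isometry.

In our problem the response is an unobserved derivative, the covariates are measured with error, and their distribution along a trajectory need not have a density. We must handle these features at a level below the error of the derivative estimate, and without losing a power of $s$.

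\section{PROPOSED APPROACH}\label{sec:method}

Both procedures use a score that measures how much $X_k$ adds to a candidate set $T$ of regulators of $X_j$. They depend on the smoothness $\beta+1$ of the trajectories, a resolution $\eta\in(0,1]$ and a threshold $\lambda>0$.

\paragraph{Smoothing.} Divide the time points into folds $0,\dots,V-1$ according to the value of $i$ modulo $V$. Put $n_0=n/V$ and $N_0=N/V$. The \emph{$m$-bin fit} on a fold is obtained by cutting $[0,1]$ into $m$ equal bins and fitting a polynomial of degree $\ell=\lceil\beta\rceil$ by least squares, separately for each bin, variable and experiment.

On fold $0$, compute the fit with $m_0=\lceil n_0^{1/(2\beta+3)}\rceil$ bins, average it over each cell $((i-1)/n,i/n]$, and truncate it to $[-1,1]$. Call the result $\hat X_k$. On each fold $v\ge1$, compute the fit with $m=\lceil\eta^{-1/\beta}\rceil$ bins, and let $Z_{j,v}\in\cL$ be its derivative within the bins.

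\paragraph{Scores.} Define $A_k:\cH\to\cL$ by $A_kg=g(\hat X_k)^\circ$, and let $\tau=\eta^2/s$. For $U\in\cL$, consider the ridge regression
\begin{equation}\label{eq:ridge}
\cE(U,T)=\min_{g_k\in\cH}\Big\{\tn{U-\sum_{k\in T}A_kg_k}^2+\tau\sum_{k\in T}\|g_k\|_\cH^2\Big\}.
\end{equation}
Its residual is $M_TU$, where $M_T=(\mathrm{Id}+\tau^{-1}\sum_{k\in T}A_kA_k^*)^{-1}$. Let $P_k$ be the orthogonal projection onto the span of the eigenfunctions of $A_kA_k^*$ whose eigenvalues exceed $\eta^2$. For $k\notin T$ and two distinct folds $v,v'\ge1$, the score is
\begin{equation}\label{eq:score}
\hat G_{jk}(T)=\big\langle P_kM_TZ_{j,v},\;P_kM_TZ_{j,v'}\big\rangle .
\end{equation}

\paragraph{Exhaustive search.} Take $V=3$ and compute the scores from folds $1$ and $2$. Let $\hat S_j$ be a set $T$ of smallest size such that $\hat G_{jk}(T)\le\lambda$ for every $k\notin T$.

\paragraph{Forward selection.} Let $J=\lfloor\log_2s\rfloor+1$, $V=2J+3$ and $s_l=\lfloor s/2^l\rfloor$. Let $c_\kappa=\lceil3\cdot10^4/\kappa\rceil$, with $\kappa$ as in Assumption~\ref{as:sep} below; we have not optimized this constant. For each $j$, start from $T=\emptyset$.
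\begin{enumerate}
\item At stage $l=0,\dots,J-1$, compute the scores from folds $2l+1$ and $2l+2$. Add to $T$ a maximizer of $\hat G_{jk}(T)$ over $k\notin T$. Do this $c_\kappa s_l$ times, or until no variable is left.
\item Using folds $2J+1$ and $2J+2$, return $\hat S_j=\{k\in T:\hat G_{jk}(T\setminus\{k\})>\lambda\}$.
\end{enumerate}

Each $\hat X_k$ is a step function on $N$ cells. Hence $A_kA_k^*$ is represented by a centered $N\times N$ kernel matrix, and \eqref{eq:score} involves only the cell averages of $Z_{j,v}$ and $Z_{j,v'}$. Forward selection therefore needs $O(p^3)$ operations on $N\times N$ matrices, whatever the value of $s$.

\begin{remark}
The two factors in \eqref{eq:score} carry independent noise, so the variance of the derivative estimate does not bias the score. Also, the variables in $T$ are removed at the fine level $\eta^2/s$, whereas the candidate $k$ is examined at the coarse level $\eta^2$. The first choice keeps $s$ approximation errors from accumulating. The second keeps the number of degrees of freedom of the score free of $s$.
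\end{remark}

\section{THEORETICAL PROPERTIES}\label{sec:theory}

We begin with the assumptions on the errors and on smoothness. The errors may have unequal variances, and they may be dependent across variables.

\begin{assumption}\label{as:noise}
The vectors $\epsilon_i^{(r)}$ are independent, and $\mathbb{E}\exp(z\epsilon_{ij}^{(r)})\le\exp(\sigma^2z^2/2)$ for all $i,j,r$ and all $z\in\mathbb{R}$.
\end{assumption}

\begin{assumption}\label{as:smooth}
We have $\beta\ge\beta_2$, with equality if $R>1$, and $\|f_{jk}\|_\cH\le L$ for all $j$ and $k\in S_j$. Every trajectory $X_j^{(r)}$ takes values in $[-1,1]$ and has smoothness $\beta+1$ in one of two senses. Either its $\ell$th derivative is H\"older continuous with exponent $\beta+1-\ell$ and constant $L$, or $\beta$ is an integer and its weak derivative of order $\beta+1$ has $L^2[0,1]$ norm at most $L$.
\end{assumption}

The next two assumptions concern the geometry of the trajectories.

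\begin{assumption}[Separation of order $q$]\label{as:sep}
For some $\kappa\in(0,1]$, all $j$, all $T$ with $|T|\le q$, and all $g_k\in\cH$,
\[
\tn{\Big(X_j'-\sum_{k\in T}g_k(X_k)\Big)^\circ}^2\ge\kappa\sum_{k\in S_j\setminus T}a_{jk}^2 .
\]
\end{assumption}

\begin{assumption}\label{as:upper}
For some $K\ge1$, all $j$ and all $g_k\in\cH$,
\[
\tn{\sum_{k\in S_j}g_k(X_k)^\circ}^2\le K\sum_{k\in S_j}\tn{g_k(X_k)^\circ}^2 .
\]
\end{assumption}

Separation of order $s$ is a quantitative form of identifiability. If its left side vanishes for a set $T\not\supseteq S_j$, then the same trajectories solve another $s$-sparse additive system with a different graph. The condition follows from a lower sparse eigenvalue bound of order $q+s$, but it also permits exact collinearity among the variables outside $S_j$. Assumption~\ref{as:upper} always holds with $K=s$, so it is no restriction when $s$ is bounded.

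We can now state the main result.

\begin{theorem}\label{thm:upper}
There are constants $C_1,C_2,C_3$, depending only on $(\beta,\beta_2,L,\sigma,\kappa,K)$, with the following property. Suppose that Assumptions~\ref{as:noise}, \ref{as:smooth} and \ref{as:upper} hold. Let $\delta\in(0,1/2]$, and put
\[
x=\log(p/\delta),\qquad \Delta=n_0^{-\frac{\beta+1}{2\beta+3}}+\sqrt{x/N_0},
\]
where $n_0$ and $N_0$ refer to the procedure in question. Suppose that
\begin{equation}\label{eq:tuning}
C_1\big\{\rho(N_0,x)+s\Delta\big\}\le\eta\le1,\qquad\lambda=C_2\eta^2,\qquad f_{\min}\ge C_3\eta .
\end{equation}
Then $\Pr(\hat S_j=S_j\text{ for all }j)\ge1-\delta$ for
\begin{itemize}
\item[(a)] exhaustive search, if Assumption~\ref{as:sep} holds with $q=s$;
\item[(b)] forward selection, if Assumption~\ref{as:sep} holds with $q=2c_\kappa s$.
\end{itemize}
\end{theorem}

No method can improve on the term $\rho$, even when each variable has at most one regulator.

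\begin{theorem}\label{thm:lower}
Let the errors $\epsilon_{ij}^{(r)}$ be independent $N(0,\sigma^2)$ with $\sigma>0$. Let $L\ge(2\pi)^{\beta+2}$, $p\ge4$ and $\rho(N,\log p)\le1$. There is a constant $c>0$, depending only on $(\beta,\beta_2,\sigma)$, with the following property. For every estimator, there is a system for which
\begin{itemize}
\item[(i)] $\max_j|S_j|=1$, and Assumptions~\ref{as:smooth}--\ref{as:upper} hold with $\kappa=1/2$, $K=1$ and every $q$;
\item[(ii)] $f_{\min}\ge c\,\rho(N,\log p)$;
\item[(iii)] $\Pr(\hat S_j=S_j\text{ for all }j)\le(p-2)^{-1/4}$.
\end{itemize}
\end{theorem}

The two theorems match whenever $s\Delta\lesssim\rho$. The next statement gives an explicit range.

\begin{corollary}\label{cor:minimax}
Fix $\beta$, $\beta_2$, $\sigma>0$, $L\ge(2\pi)^{\beta+2}$, $\kappa\le1/2$ and $K\ge1$. Let $n,p\to\infty$ with $\log p=o(n)$ and
\begin{equation}\label{eq:range}
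sR^{\frac{2\beta}{4\beta+5}}=O\big\{(n/\log p)^{\gamma_0}\big\},\qquad\gamma_0=\frac{3\beta+5}{(2\beta+3)(4\beta+5)}.
\end{equation}
Consider the systems that satisfy Assumptions~\ref{as:noise}--\ref{as:upper} with $q=s$. There are constants $0<c<C$ such that the following hold.
\begin{itemize}
\item[(a)] Over the systems with $f_{\min}\ge C\rho(N,\log p)$, suitably tuned exhaustive search recovers the graph with probability tending to one uniformly.
\item[(b)] Over the systems with $f_{\min}\ge c\rho(N,\log p)$, the worst-case recovery probability of every estimator tends to zero.
\item[(c)] If instead $q=2c_\kappa s$, then (b) still holds, and (a) holds for forward selection with $C\sqrt{\log2s}$ in place of $C$.
\end{itemize}
\end{corollary}

The two terms in \eqref{eq:rho} are equal at $x=N^{1/(2\beta+3)}$, where both equal $N^{-\beta/(2\beta+3)}$. The latter is the usual rate for estimating a derivative of smoothness $\beta$ from $N$ points. When $\log p=o(N^{1/(2\beta+3)})$, the recovery threshold is of smaller order than that rate.

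To compare with \eqref{eq:grade}, take $R=1$, $\beta=\beta_1-1\ge\beta_2$, $\log p=O(n^\alpha)$, $s=O(n^\gamma)$ and $\delta=\exp(-n^\alpha)$. The effect required by Theorem~\ref{thm:upper}(b) is then at most a constant times
\[
\sqrt{\log2s}\,\Big\{n^{-(1-\alpha)\frac{2\beta}{4\beta+5}}+s\,n^{-(1-\alpha)\frac{\beta+1}{2\beta+3}}\Big\}.
\]
Since $e_0<\frac{\beta}{2\beta+3}<\frac{2\beta}{4\beta+5}<\frac{\beta+1}{2\beta+3}$, this is smaller than \eqref{eq:grade} by a power of $n$ for every $\alpha\in(0,1)$ and $\gamma>0$.

\begin{remark}
For bounded $s$, the restriction $\beta\ge\beta_2$ loses nothing, because \eqref{eq:model} forces the trajectories to have Sobolev smoothness $\beta_2+1$. The argument is that of \citet{bourdaud1991}. Repeated differentiation of \eqref{eq:model} bounds the derivatives of each $X_k$ up to order $\beta_2$. For smooth $f$, the derivative of order $\beta_2$ of $f(X_k)$ is then $f^{(\beta_2)}(X_k)(X_k')^{\beta_2}$ plus terms that are $O(\|f\|_\cH)$. With $\Lambda(y)=\int_0^y(f^{(\beta_2)})^2$,
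\[
\int_0^1f^{(\beta_2)}(X_k)^2(X_k')^2dt=\big[\Lambda(X_k)X_k'\big]_0^1-\int_0^1\Lambda(X_k)X_k''\,dt=O(\|f\|_\cH^2).
\]
The resulting Sobolev bound extends to all $f\in\cH$ by density. Thus for $R=1$ and bounded $s$, we may enlarge $L$ and take $\beta=\max(\beta_1-1,\beta_2)$.
\end{remark}

\begin{remark}
Our design conditions concern the functions $g(X_k)$, whereas those of \citet{chen2017} concern their integrals. We do not claim that either set implies the other. In \eqref{eq:grade} we treated their lower eigenvalue bound $C_{\min}$ as a constant, which favors GRADE. Indeed, their $M$ basis functions $\psi(X_k)$ are orthonormal, so Bessel's inequality gives $\|\Psi_k(t)\|_2^2\le t$ for $\Psi_k(t)=\int_0^t\psi(X_k)$. The matrix $\int_0^1\Psi_k\Psi_k^{\mathrm T}dt$ thus has trace at most $1/2$. Hence $C_{\min}\le1/(2M)$, and $M\to\infty$ in their theorem.
\end{remark}

\section{EXAMPLES}\label{sec:examples}

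We give two families for which Assumptions~\ref{as:sep} and \ref{as:upper} hold with fixed constants, for every $p$ and $q$. The first is used in the proof of Theorem~\ref{thm:lower}.

\subsection{An oscillator with nonlinear targets}\label{sec:osc}

Let $h_3,\dots,h_p$ be odd $C^\infty$ functions, possibly zero, with compact support in $\{1/4<|y|<1/2\}$. In each of $R\ge1$ experiments, let
\begin{equation}\label{eq:osc}
X_1(t)=\cos2\pi t,\qquad X_2(t)=\sin2\pi t,\qquad X_j=h_j(X_1)\quad(j\ge3).
\end{equation}
Then $X_1'=-2\pi X_2$ and $X_2'=2\pi X_1$. Because $h_j'$ is even, we also have
\begin{equation}\label{eq:oscf}
X_j'=f_{j2}(X_2),\qquad f_{j2}(y)=-2\pi y\,h_j'\big(\sqrt{1-y^2}\big).
\end{equation}
Each variable has at most one regulator, so Assumption~\ref{as:upper} holds with $K=1$.

For $j\ne2$, the reflection $t\mapsto1-t$ fixes $X_j$ and changes the sign of $X_j'$. Hence $X_j'$ is orthogonal to every function of $(X_k)_{k\ne2}$, and separation holds at node $j$ with constant $1$.

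For $j=2$, consider $O=\{t:|X_1(t)|\ge1/2\}$. On $O$, a function of $(X_k)_{k\ne1}$ is a function of $X_2$ alone. The map $t\mapsto1/2-t$ (mod $1$) preserves $O$ and $X_2$, and it changes the sign of $X_2'$. The squared distance from $X_2'$ to any such function is therefore at least
\[
\int_O(2\pi X_1)^2dt\ge(2\pi)^2(1/2-1/4)=a_{21}^2/2 .
\]
So Assumption~\ref{as:sep} holds with $\kappa=1/2$.

\subsection{A factorial design with many regulators}

Let $(H_{rk})$ be a Hadamard matrix of order $d$, and let $R=2d$. For $k,r\le d$, set $X_k^{(r)}\equiv H_{rk}$ and $X_k^{(r+d)}\equiv-H_{rk}$. For $j>d$, choose any $S_j\subseteq\{1,\dots,d\}$ and nonzero weights with $\sum_k|\theta_{jk}|\le1$, and set $X_j=(t-1/2)\sum_{k\in S_j}\theta_{jk}X_k$.

The inputs $X_1,\dots,X_d$ are centered and orthonormal, and every function of one input is affine in it. The map $(r,t)\mapsto(r\pm d,1-t)$ changes the sign of the inputs and fixes all other variables. Functions of the other variables are thus orthogonal to the inputs. It follows that both assumptions hold with $\kappa=K=1$, for any $s\le d$.

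\section{DISCUSSION}\label{sec:discussion}

Under the conditions of Corollary~\ref{cor:minimax}, the minimax order of the recoverable effect is attained by a procedure that estimates derivatives. The slow convergence of those estimates is therefore no obstacle to optimal graph recovery, provided that their variance is kept out of the mean of the selection statistic.

\citet{chen2017} asked how measurements should be divided between time points and experiments. Within the range \eqref{eq:range}, and for given $\kappa$ and $K$, the order of the threshold depends only on the total $N$. Extra experiments can still be needed for separation. For example, if $R=1$ and some $X_k'$ never vanishes, then every $X_j'$ is a function of $X_k$, and separation fails unless $X_k$ is the only regulator in the system.

We do not know whether the term $s\Delta$ is needed outside \eqref{eq:range}, or whether the factor $\sqrt{\log2s}$ can be removed in polynomial time. We have not studied data-driven tuning or finite-sample performance.

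\appendix

\section{PROOFS}

\subsection{Outline}

Section~\ref{sec:lemmas} states five lemmas, which are proved in Appendix~\ref{sec:lemmaproofs}. Sections~\ref{sec:proofa} and \ref{sec:proofb} prove the two parts of Theorem~\ref{thm:upper}. Sections~\ref{sec:prooflower} and \ref{sec:proofcor} prove Theorem~\ref{thm:lower} and Corollary~\ref{cor:minimax}.

In the proof of Theorem~\ref{thm:upper}, $C$ denotes constants that depend only on $(\beta,\beta_2,L,\sigma,K)$. In particular, they do not depend on $C_1,C_2,C_3$, all of which are taken to be at least $1$.

\subsection{Technical lemmas}\label{sec:lemmas}

Lemmas~\ref{lem:smooth}--\ref{lem:noise} are stated under the hypotheses of Theorem~\ref{thm:upper}.

\begin{lemma}\label{lem:smooth}
Let $C_1$ be large enough, $m'\in\{m,m_0\}$ and $d\in\{0,1\}$. On any fold, the $d$th derivative of the $m'$-bin fit of variable $j$ equals the $d$th derivative of $X_j$ plus $b+\Gamma\epsilon$. Here $\epsilon$ is the vector of errors of variable $j$ on that fold, and $b\in\cL$ and the linear map $\Gamma$ are nonrandom, with
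\[
\tn{b}\le C(m')^{d-\beta-1},\qquad\|\Gamma\|^2\le C(m')^{2d}/N_0,\qquad\rank\Gamma\le(\ell+1)Rm'.
\]
Moreover, $\hat\Delta:=\max_k\tn{\hat X_k-X_k}\le C\Delta$ with probability at least $1-\delta/2$.
\end{lemma}

For the rest of the proof of Theorem~\ref{thm:upper}, we condition on fold $0$ and assume that $\hat\Delta\le C\Delta$. Since $s\Delta\le\eta/C_1$ and $q\le2c_\kappa s$, we can choose $C_1$ so that
\begin{equation}\label{eq:small}
4\max(L,1)\,s\hat\Delta\le\eta,\qquad4q\hat\Delta^2\le\tau .
\end{equation}
Fix $j$ and drop it from the notation. Write $F=(X_j')^\circ$ and
\[
E(T)=\cE(F,T),\qquad G_k(T)=\tn{P_kM_TF}^2,\qquad W(T)=\sum_{k\in S\setminus T}a_k^2 .
\]

\begin{lemma}\label{lem:operators}
The following hold for every $U\in\cL$.
\begin{itemize}
\item[(a)] $\rank P_k\le3\beta_2\lceil\eta^{-1/\beta_2}\rceil$.
\item[(b)] $\tn{P_kM_TU}^2\le2\{\cE(U,T)-\cE(U,T\cup\{k\})\}$ for $k\notin T$.
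\item[(c)] $\sum_{k\in S}\tn{P_kU}^2\le4K\tn{U}^2$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:signal}
If $T\supseteq S$, then $G_k(T)\le(1+L^2)\eta^2$ for all $k\notin T$. If $T\not\supseteq S$, $|T|\le q$ and $C_3$ is large enough, then
\begin{equation}\label{eq:signal}
\frac\kappa2W(T)\le E(T)\le4\sum_{k\in S\setminus T}a_kG_k(T)^{1/2},\qquad\sum_{k\in S\setminus T}G_k(T)\ge\frac{\kappa^2}{64}W(T).
\end{equation}
\end{lemma}

Call a list of pairs $(k_1,T_1),\dots,(k_d,T_d)$ \emph{stable} if $\sum_i\tn{P_{k_i}M_{T_i}U}^2\le4K\tn{U}^2$ for all $U\in\cL$. Three kinds of list are stable:
\begin{itemize}
\item a single pair, because $\|M_T\|\le1$;
\item the pairs $(k,T)$ with $k$ ranging over a subset of $S\setminus T$, by Lemma~\ref{lem:operators}(c);
\item a path, in which $k_i\notin T_i$ and $T_{i+1}=T_i\cup\{k_i\}$, because the bounds in Lemma~\ref{lem:operators}(b) telescope and $\cE(U,T_1)\le\tn{U}^2$.
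\end{itemize}

\begin{lemma}\label{lem:noise}
Condition on all folds other than the two used in the scores. Fix a stable list of length $d$ and a number $w\ge d$. With probability at least $1-e^{-7wx}$,
\begin{equation}\label{eq:noise}
\Big|\sum_i\hat G_{k_i}(T_i)-\sum_iG_{k_i}(T_i)\Big|\le\frac12\sum_iG_{k_i}(T_i)+C_0w\eta^2,
\end{equation}
where $C_0$ depends only on $(\beta,\beta_2,L,\sigma,K)$.
\end{lemma}

The last lemma is deterministic. It bounds the number of forward steps regardless of how unequal the effects are.

\begin{lemma}\label{lem:steps}
Let $I_0\supseteq\dots\supseteq I_Q$ be nonempty finite sets, and let $a_k>0$. Put $D_u=\sum_{k\in I_u}a_k$ and $W_u=\sum_{k\in I_u}a_k^2$. Suppose that, for some $c>0$,
\[
\Phi_u\ge\kappa W_u\quad(u\le Q),\qquad\Phi_u-\Phi_{u+1}\ge\frac{\Phi_u^2}{cD_u^2}\quad(u<Q).
\]
Then $Q\le(1+6c/\kappa)|I_0|$.
\end{lemma}

We set $C_2=\frac32(1+L^2)+C_0$. We take $C_3$ large enough for Lemma~\ref{lem:signal} and for
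\begin{equation}\label{eq:C3}
\kappa^2C_3^2>128(C_0+C_2),\qquad\kappa^2C_3^2\ge1024\,C_0c_\kappa .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}(a)}\label{sec:proofa}

Apply Lemma~\ref{lem:noise} with $w=1$ to each pair $(k,S)$, $k\notin S$. For each $T\ne S$ with $|T|\le|S|$, apply it also to the list $\{(k,T):k\in S\setminus T\}$, with $w=d=|S\setminus T|\ge1$. Such a set has $|T\setminus S|\le d$, so there are at most $p^d(p+1)^d\le p^{3d}$ of them for a given $d$. Summed over $j$, the failure probability is at most
\[
p\Big(pe^{-7x}+\sum_{d\ge1}p^{3d}e^{-7dx}\Big)\le3e^{-3x}\le\delta/2 .
\]

Suppose that all these bounds hold. Lemma~\ref{lem:signal} gives $\hat G_k(S)\le\lambda$ for every $k\notin S$, so $S$ meets the criterion of the search. For any other $T$ with $|T|\le|S|$, \eqref{eq:signal} and \eqref{eq:C3} give
\[
\sum_{k\in S\setminus T}\hat G_k(T)\ge d\Big(\frac{\kappa^2f_{\min}^2}{128}-C_0\eta^2\Big)>d\lambda .
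\]
Some score therefore exceeds $\lambda$, and $T$ does not meet the criterion. Hence $\hat S=S$. Adding the failure probability in Lemma~\ref{lem:smooth} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:upper}(b)}\label{sec:proofb}

\emph{One stage.} Condition on the folds used before stage $l$, so that the starting set $T_0$ of the stage is fixed. Suppose that $|S\setminus T_0|\le s_l$. We claim that, with probability at least $1-e^{-4x}$, at most $s_{l+1}$ regulators are missing at the end of the stage.

Let $Q=c_\kappa s_l$ and $\zeta=C_0Q\eta^2$. Consider every sequence $k_0,\dots,k_{Q-1}$ of distinct variables outside $T_0$, and put $T_{u+1}=T_u\cup\{k_u\}$. For each such sequence and each $u<Q$, apply Lemma~\ref{lem:noise} with $w=Q$ to the path $\{(k_{u'},T_{u'}):u\le u'<Q\}$. Apply it also to each list $\{(k,T_u):k\in I\}$ with $\emptyset\ne I\subseteq S\setminus T_u$. There are at most $p^QQ2^{s_l}\le p^{3Q}$ lists, so all the bounds hold with probability at least $1-e^{-4x}$.

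Work on this event, and suppose that more than $s_{l+1}=\lfloor s_l/2\rfloor$ regulators are missing at the end. The algorithm has then made all $Q$ steps. Let $k_u$ and $T_u$ now refer to its actual choices, and write
\[
I_u=S\setminus T_u,\qquad E_u=E(T_u),\qquad\gamma_u=\hat G_{k_u}(T_u).
\]
Define $D_u$ and $W_u$ as in Lemma~\ref{lem:steps}. We have $|I_u|>s_l/2$ and $|T_u|\le c_\kappa\sum_{l'}s_{l'}\le q$. By \eqref{eq:signal}, $E_u\ge\kappa s_lC_3^2\eta^2/4$, so \eqref{eq:C3} yields
\begin{equation}\label{eq:zeta}
\zeta\le\kappa E_u/256 .
\end{equation}

We first bound each selected score from below. Fix $u<Q$, and let $\zeta_k=\{G_k(T_u)/2-\hat G_k(T_u)\}_+$ for $k\in I_u$. The bound \eqref{eq:noise} for $I=\{k:\zeta_k>0\}$ gives $\sum_k\zeta_k\le\zeta$. Since $k_u$ maximizes the score, $G_k(T_u)\le2(\gamma_u)_++2\zeta_k$. By \eqref{eq:signal}, the Cauchy--Schwarz inequality and \eqref{eq:zeta},
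\[
E_u\le4D_u\sqrt{2(\gamma_u)_+}+4\sqrt{2\zeta W_u}\le4D_u\sqrt{2(\gamma_u)_+}+E_u/2 .
\]
Hence $\gamma_u\ge E_u^2/(128D_u^2)>0$.

Next we bound the sum of the remaining selected scores from above. By \eqref{eq:noise} for the path and Lemma~\ref{lem:operators}(b),
\[
\sum_{u\le u'<Q}\gamma_{u'}\le\tfrac32\cdot2E_u+\zeta\le4E_u .
\]
Define $\Phi_u=\kappa W_u+\sum_{u\le u'<Q}\gamma_{u'}$. Then $\kappa W_u\le\Phi_u\le6E_u$, and
\[
\Phi_u-\Phi_{u+1}\ge\gamma_u\ge\frac{\Phi_u^2}{4608D_u^2}.
\]
Lemma~\ref{lem:steps} gives $Q\le(1+27648/\kappa)s_l<c_\kappa s_l$. This contradiction proves the claim.

\emph{Pruning.} We have $s_0=s$, $s_J=0$ and $J\le p$. By induction over the stages, with probability at least $1-p^2e^{-4x}$, the final set $T$ contains $S$ for every $j$.

Condition on the folds used so far. Apply Lemma~\ref{lem:noise} with $w=1$ to each pair $(k,T\setminus\{k\})$, $k\in T$. Over all $j$, this fails with probability at most $p^2e^{-7x}$. If $k\notin S$, then $T\setminus\{k\}\supseteq S$, and the score is at most $\lambda$ by Lemma~\ref{lem:signal}. If $k\in S$, then $k$ is the only missing regulator, and the score is at least $\kappa^2f_{\min}^2/128-C_0\eta^2>\lambda$. Thus $\hat S=S$. The total failure probability is at most $\delta/2+p^2(e^{-4x}+e^{-7x})\le\delta$. \qed

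\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:prooflower}

We embed the random-sign mixture of nonparametric testing \citep[see][]{ingster2012} in the family \eqref{eq:osc}. In this proof, constants depend only on $(\beta,\beta_2,\sigma)$.

\emph{Construction.} Let $\rho=\rho(N,\log p)$ and $m=\lceil(\rho/2)^{-1/\beta}\rceil$, so that $2^{-\beta-1}\rho\le m^{-\beta}\le\rho/2$. Fix a nonzero $C^\infty$ function $\phi$ with compact support in $(0,1)$, and define
\[
\phi_l(y)=\operatorname{sign}(y)\,\phi\big(8m(|y|-1/4)-l\big),\qquad l=0,\dots,2m-1 .
\]
These functions are odd and have disjoint supports in $\{1/4<|y|<1/2\}$. Because the supports are disjoint, there is a set $I$ of $m$ indices $l$ for each of which $\phi_l(X_1^{(r)}(t_i))\ne0$ for at most $N/m$ pairs $(i,r)$. For $\omega\in\{-1,1\}^I$ and a small constant $b\in(0,1]$, put
\[
h_\omega=b\,m^{-\beta-1}\sum_{l\in I}\omega_l\phi_l .
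\]
For $j\ge3$, let system $(j,\omega)$ be \eqref{eq:osc} with $h_j=h_\omega$ and $h_k=0$ for all other $k\ge3$. Its edges are $1\to2$, $2\to1$ and $2\to j$.

\emph{Assumptions.} Assumptions~\ref{as:sep} and \ref{as:upper} were verified in Section~\ref{sec:osc}. The first two variables satisfy Assumption~\ref{as:smooth} because $L\ge(2\pi)^{\beta+2}$. By the chain rule, the $d$th derivative of $X_j$ is bounded by $Cbm^{d-\beta-1}$ for $d\le\ell+1$. An increment of its $\ell$th derivative between $t$ and $t'$ is therefore at most
\[
Cbm^{\ell-\beta-1}\min(1,m|t-t'|)\le Cb|t-t'|^{\beta+1-\ell}.
\]
The map $y\mapsto\sqrt{1-y^2}$ has bounded derivatives where it exceeds $1/4$. Hence \eqref{eq:oscf} gives $\|f_{j2}\|_\cH\le Cbm^{\beta_2-\beta}\le Cb$. So Assumption~\ref{as:smooth} holds for small $b$, which proves (i).

Substituting $y=\cos2\pi t$ on $(0,1/4)$ gives
\[
a_{j2}^2\ge\int_{1/4}^{1/2}2\pi\sqrt{1-y^2}\,h_\omega'(y)^2dy\ge C^{-1}b^2m^{-2\beta}.
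\]
The other two effects equal $\sqrt2\pi$. This proves (ii).

\emph{Likelihood ratio.} Let $\mathbb{P}_0$ be the law of the data when all $h_k$ vanish. Let $\mathbb{Q}_j$ be the average over $\omega$ of the laws of the systems $(j,\omega)$. Put
\[
v_l=\sigma^{-2}b^2m^{-2\beta-2}\sum_{i,r}\phi_l\big(X_1^{(r)}(t_i)\big)^2\le v:=Cb^2Nm^{-2\beta-3}\qquad(l\in I).
\]
For independent uniform sign vectors $\omega$ and $\omega'$, the disjoint supports give
\[
\mathbb{E}_0\Big(\frac{d\mathbb{Q}_j}{d\mathbb{P}_0}\Big)^2=\mathbb{E}\exp\Big(\sum_{l\in I}\omega_l\omega_l'v_l\Big)=\prod_{l\in I}\cosh v_l\le\exp\{m\min(v,v^2)\}.
\]
Since $m^{-\beta}\le\rho/2$, one of the two terms of $\rho$ is at least $m^{-\beta}$. If it is the first, then $N^2m^{-4\beta-5}\le\log p$, so $mv^2\le Cb^4\log p$. If it is the second, then $Nm^{-2\beta-2}\le\log p$, so $mv\le Cb^2\log p$. For small $b$, the second moment is thus at most $p^{1/4}\le(p-2)^{1/2}$.

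Let $\mathcal{A}_j$ be the event that the estimator returns the graph of the systems $(j,\omega)$. These events are disjoint. Two applications of the Cauchy--Schwarz inequality give
\[
\frac1{p-2}\sum_{j=3}^p\mathbb{Q}_j(\mathcal{A}_j)\le(p-2)^{-3/4}\sum_{j=3}^p\mathbb{P}_0(\mathcal{A}_j)^{1/2}\le(p-2)^{-1/4}.
\]
Hence (iii) holds for some $(j,\omega)$. \qed

\subsection{Proof of Corollary~\ref{cor:minimax}}\label{sec:proofcor}

Take $\delta=1/p$, so that $x=2\log p$. Direct calculation shows that
\[
\gamma_0=\frac{\beta+1}{2\beta+3}-\frac{2\beta}{4\beta+5}\le\frac1{2\beta+2}.
\]
Therefore \eqref{eq:range} implies
\[
sn^{-\frac{\beta+1}{2\beta+3}}=O\big(N^{-\frac{2\beta}{4\beta+5}}\big),\qquad s\sqrt{x/N}=O\big\{(x/N)^{\frac{\beta}{2\beta+2}}\big\}.
\]
The exponents of $1/n_0$ and $1/N_0$ in $\rho(N_0,x)$ and $\Delta$ are at most $1/2$. So $\rho(N_0,x)+s\Delta=O\{V^{1/2}\rho(N,\log p)\}$. This tends to zero, because $V=O(\log2s)=O\{\log(n/\log p)\}$ and $\rho(N,\log p)\le2(\log p/n)^{2\beta/(4\beta+5)}$ for large $n$. Now apply Theorem~\ref{thm:upper} with the smallest $\eta$ allowed by \eqref{eq:tuning}, and apply Theorem~\ref{thm:lower}. \qed

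\section{PROOFS OF TECHNICAL LEMMAS}\label{sec:lemmaproofs}

We use two concentration inequalities. Let $\epsilon$ have independent coordinates that satisfy the moment bound in Assumption~\ref{as:noise}. For a vector $a$, a matrix $H$ and $z>0$, each of the bounds
\begin{equation}\label{eq:conc}
|a^{\mathrm T}\epsilon|\le\sigma\|a\|_2\sqrt{2z},\qquad
|\epsilon^{\mathrm T}H\epsilon-\mathbb{E}\epsilon^{\mathrm T}H\epsilon|\le C\sigma^2\|H\|\big(\sqrt{z\rank H}+z\big)
\end{equation}
holds with probability at least $1-2e^{-z}$. The first is the Chernoff bound. The second is the Hanson--Wright inequality \citep[Theorem~1.1]{rudelson2013} combined with $\|H\|_F^2\le\|H\|^2\rank H$.

\subsection{Proof of Lemma~\ref{lem:smooth}}

By \eqref{eq:tuning}, $n_0\ge C_1^2$ and $m'\le2n_0^{1/2}$. With $h=1/m'$, we thus have $hn_0\ge C_1/2$.

Let $\cI$ be a bin and $g$ a polynomial of degree at most $\ell$. Markov's inequality for polynomials gives $\sup_\cI|g'|\le2\ell^2h^{-1}\sup_\cI|g|$. So $|g|\ge\frac12\sup_\cI|g|$ on a subinterval of length $h/(4\ell^2)$. For large $C_1$, that subinterval contains at least $hn_0/(8\ell^2)$ points of the fold. Hence the fit is unique, and
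\[
\int_\cI(g^{(d)})^2\le Ch^{-2d}n_0^{-1}\sum_{t_i\in\cI}g(t_i)^2,
\]
where the sum is over the fold. Let $\Gamma$ map the data to the $d$th derivative of the fit. Least squares projection does not increase a sum of squares. Summing over the bins and averaging over the experiments therefore gives $\|\Gamma\|^2\le Ch^{-2d}/N_0$. The rank bound counts the polynomial coefficients.

For the bias, let $g$ be the Taylor polynomial of degree $\ell$ of a trajectory $X$ at the left end of $\cI$. Then
\[
\sup_\cI|X^{(d)}-g^{(d)}|\le h^{\beta+1-d}L_\cI,
\]
with $L_\cI=L$ in the H\"older case and $L_\cI^2=h^{-1}\int_\cI(X^{(\beta+1)})^2$ in the Sobolev case. In both cases $\sum_\cI hL_\cI^2\le L^2$. A bin contains at most $2hn_0$ points of the fold. So the vector of values of $X-g$, over all bins and experiments, has squared length at most $2N_0h^{2\beta+2}L^2$. The fit reproduces polynomials, so $b$ is the image of this vector under $\Gamma$, minus $(X-g)^{(d)}$. This gives the bound on $\tn{b}$.

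The same Taylor and Markov bounds on the whole of $[0,1]$ give $\sup|X'|\le C$. Averaging over cells is a contraction that moves $X_k$ by at most $C/n$, and truncation does not increase the error. Apply \eqref{eq:conc} with $H=\Gamma^*\Gamma$ and $z=3x$, noting that $\mathbb{E}\tn{\Gamma\epsilon}^2\le\sigma^2\|\Gamma\|^2\rank\Gamma$. With probability at least $1-2pe^{-3x}\ge1-\delta/2$,
\[
\hat\Delta\le C\Big\{m_0^{-\beta-1}+\sqrt{(Rm_0+x)/N_0}+n^{-1}\Big\}\le C\Delta .\tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:operators}}

The singular value decomposition of $A_k$ gives two facts.
\begin{itemize}
\item[(P1)] Every $U$ in the range of $P_k$ equals $A_kg$ for some $g$ with $\eta\|g\|_\cH\le\tn{U}$.
\item[(P2)] For every $g\in\cH$, $(\mathrm{Id}-P_k)A_kg=A_k\tilde g$ for some $\tilde g$ with $\|\tilde g\|_\cH\le\|g\|_\cH$ and $\tn{A_k\tilde g}\le\eta\|g\|_\cH$.
\end{itemize}

(a) We use a partition adapted to the distribution $\mu$ of the step function $\hat X_k$, in the manner of \citet{birman1967}. Let $M=\lceil\eta^{-1/\beta_2}\rceil$. Take as knots the multiples of $1/M$ in $[-1,1]$, together with the quantiles of $\mu$ of orders $1/M,\dots,(M-1)/M$. There are at most $3M$ knots. Each open interval $\cI$ between consecutive knots has length and $\mu$-mass at most $1/M$.

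The functions $g$ whose derivatives of orders $0,\dots,\beta_2-1$ vanish at all knots form a subspace of codimension at most $3\beta_2M$. For such $g$, Taylor's formula gives $\sup_\cI g^2\le M^{1-2\beta_2}\int_\cI(g^{(\beta_2)})^2$. Hence
\[
\tn{A_kg}^2\le\int g^2d\mu\le M^{-2\beta_2}\|g\|_\cH^2\le\eta^2\|g\|_\cH^2 .
\]
The min--max principle now gives (a).

(b) Let $e=M_TU$, and write $P_ke=A_kg$ as in (P1). Since $\tau\le\eta^2$, we have $\tau\|g\|_\cH^2\le\tn{P_ke}^2$. Append $g_k=g/2$ to the minimizer in \eqref{eq:ridge}. The squared residual falls by $\frac34\tn{P_ke}^2$, and the penalty rises by at most $\frac14\tn{P_ke}^2$.

(c) The bound $\sup|g'|\le2\|g\|_\cH$ gives
\begin{equation}\label{eq:eiv}
\tn{A_kg-g(X_k)^\circ}\le2\hat\Delta\|g\|_\cH .
\end{equation}
Together with Assumption~\ref{as:upper}, this implies that for $I\subseteq S$,
\[
\tn{\sum_{k\in I}A_kg_k}\le\sqrt K\Big(\sum_{k\in I}\tn{A_kg_k}^2\Big)^{1/2}+2\hat\Delta(\sqrt K+\sqrt s)\Big(\sum_{k\in I}\|g_k\|_\cH^2\Big)^{1/2}.
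\]
By \eqref{eq:small}, $2\hat\Delta(\sqrt K+\sqrt s)\le\sqrt K\eta$. Therefore
\begin{equation}\label{eq:upperhat}
\tn{\sum_{k\in I}A_kg_k}^2\le2K\sum_{k\in I}\big(\tn{A_kg_k}^2+\eta^2\|g_k\|_\cH^2\big).
\end{equation}
Put $\Sigma=\sum_{k\in S}\tn{P_kU}^2$. By (P1) and \eqref{eq:upperhat}, $\Sigma=\langle U,\sum_{k\in S}P_kU\rangle\le\tn{U}(4K\Sigma)^{1/2}$. This proves (c). \qed

\subsection{Proof of Lemma~\ref{lem:signal}}

Let $e=M_TF$. Since $F=e+\tau^{-1}\sum_{k\in T}A_kA_k^*e$, the minimizer in \eqref{eq:ridge} is $g_k=\tau^{-1}A_k^*e$, and
\begin{equation}\label{eq:energy}
E(T)=\langle e,F\rangle=\tn{e}^2+\tau^{-1}\sum_{k\in T}\|A_k^*e\|_\cH^2 .
\end{equation}
Let $\hat F=\sum_{k\in S}A_kf_k$. By \eqref{eq:eiv} and \eqref{eq:small}, we have $\tn{F-\hat F}\le\eta$, and $\tn{A_kf_k}\le a_k+\eta\le2a_k$ for $k\in S$.

If $T\supseteq S$, insert the true functions in \eqref{eq:ridge}. This gives
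\[
G_k(T)\le\tn{e}^2\le E(T)\le\eta^2+\tau sL^2=(1+L^2)\eta^2 .
\]

Now let $d=|S\setminus T|\ge1$ and $|T|\le q$. Apply Assumption~\ref{as:sep} to the minimizer $(g_k)$. By \eqref{eq:eiv} and \eqref{eq:small},
\[
\sqrt{\kappa W(T)}\le\tn{e}+2\hat\Delta\sqrt q\Big(\sum_{k\in T}\|g_k\|_\cH^2\Big)^{1/2}\le\tn{e}+\Big(\tau\sum_{k\in T}\|g_k\|_\cH^2\Big)^{1/2}\le\sqrt{2E(T)}.
\]
This is the first inequality in \eqref{eq:signal}. For the second, write
\begin{align*}
E(T)={}&\langle e,F-\hat F\rangle+\sum_{k\in S\cap T}\langle A_k^*e,f_k\rangle_\cH\\
&+\Big\langle e,\sum_{k\in S\setminus T}(\mathrm{Id}-P_k)A_kf_k\Big\rangle+\sum_{k\in S\setminus T}\langle P_ke,A_kf_k\rangle .
\end{align*}
By \eqref{eq:energy}, the first term is at most $\eta\sqrt{E(T)}$, and the second is at most $L\sqrt{s\tau E(T)}=L\eta\sqrt{E(T)}$. By (P2) and \eqref{eq:upperhat}, the third is at most $2L\eta\sqrt{KdE(T)}$. These three terms sum to at most $(1+3L)\eta\sqrt{KdE(T)}$.

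We already know that $E(T)\ge\kappa dC_3^2\eta^2/2$. So this sum is at most $E(T)/2$ once $C_3^2\ge8K(1+3L)^2/\kappa$. The fourth term is at most $2\sum_{k\in S\setminus T}a_kG_k(T)^{1/2}$, and the second inequality follows. Finally, the Cauchy--Schwarz inequality gives
\[
\sum_{k\in S\setminus T}G_k(T)\ge\frac{E(T)^2}{16W(T)}\ge\frac{\kappa^2}{64}W(T).\tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:noise}}

Define $B:\cL\to\cL^d$ by $BU=(P_{k_i}M_{T_i}U)_{i\le d}$, and write $|\cdot|$ for the norm of $\cL^d$. Stability means that $\|B\|^2\le4K$. Since $A_k^*1=0$ for all $k$, the operator $B$ annihilates constants. Thus $y:=BX_j'=BF$ and $|y|^2=\sum_iG_{k_i}(T_i)$.

Label the two folds $1$ and $2$. By Lemma~\ref{lem:smooth}, $Z_{j,v}=X_j'+b_v+\Gamma_v\epsilon_v$, where $\tn{b_v}\le C\eta$ and $\|\Gamma_v\|^2\le Cm^2/N_0$. Put $y_v=y+Bb_v$ and $H=\Gamma_1^*B^*B\Gamma_2$. Then
\begin{equation}\label{eq:expand}
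\sum_i\hat G_{k_i}(T_i)=\langle y_1,y_2\rangle+\langle y_1,B\Gamma_2\epsilon_2\rangle+\langle B\Gamma_1\epsilon_1,y_2\rangle+\epsilon_1^{\mathrm T}H\epsilon_2 .
\end{equation}

We have $\|H\|\le Cm^2/N_0$. We also have $\rank H\le Cwm$. This follows from Lemma~\ref{lem:operators}(a) if $\beta_2=\beta$, and from Lemma~\ref{lem:smooth} if $R=1$. Moreover, $m\le2\eta^{-1/\beta}$ and $\eta\ge\rho(N_0,x)$ imply
\begin{equation}\label{eq:balance}
\frac{m^{5/2}\sqrt x}{N_0}\le C\eta^{-\frac{5}{2\beta}}\eta^{\frac{4\beta+5}{2\beta}}=C\eta^2,\qquad
\frac{m^2x}{N_0}\le C\eta^{-\frac2\beta}\eta^{\frac{2\beta+2}{\beta}}=C\eta^2 .
\end{equation}

Apply \eqref{eq:conc} with $z=9wx$ to the last three terms of \eqref{eq:expand}. The last of them is a quadratic form of mean zero in the stacked vector $(\epsilon_1,\epsilon_2)$. The total failure probability is at most $6e^{-9wx}\le e^{-7wx}$, because $e^x\ge4$. By \eqref{eq:balance}, each linear term is at most $C\sqrt w\,\eta(|y|+\eta)$ in absolute value, and
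\[
|\epsilon_1^{\mathrm T}H\epsilon_2|\le C\frac{m^2}{N_0}\big(w\sqrt{mx}+wx\big)\le Cw\eta^2 .
\]
Also, $\langle y_1,y_2\rangle$ differs from $|y|^2$ by at most $C\eta(|y|+\eta)$. The total error is therefore at most
\[
C\sqrt w\,\eta|y|+Cw\eta^2\le\tfrac12|y|^2+C_0w\eta^2 .\tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:steps}}

The sequence $\Phi_u$ is positive and decreasing, so $1/\Phi_{u+1}-1/\Phi_u\ge1/(cD_u^2)$. Hence $\sum_{u'<u}D_{u'}^{-2}\le c/(\kappa W_u)$ for $u\le Q$. Set $D_{Q+1}=0$, multiply by $D_u^2-D_{u+1}^2\ge0$, and sum over $u\le Q$. This gives
\begin{equation}\label{eq:abel}
\sum_{u<Q}\frac{D_{u+1}^2}{D_u^2}\le\frac c\kappa\sum_{u\le Q}\frac{D_u^2-D_{u+1}^2}{W_u}.
\end{equation}
Let $d=|I_0|$. The sets $I_u$ change fewer than $d$ times, so the left side is at least $Q-d$. It remains to bound the sum on the right by $6d$.

Label $I_0=\{1,\dots,d\}$ so that every $I_u$ is a final segment. Define
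\[
\alpha_i=\sum_{k\ge i}a_k,\quad w_i=\sum_{k\ge i}a_k^2,\quad y_i=\frac{a_i^2}{w_i},\quad z_i=\frac{\alpha_i^2}{w_i},\quad\xi_i=\frac{\alpha_i^2-\alpha_{i+1}^2}{w_i},
\]
with $\alpha_{d+1}=z_{d+1}=0$. Since $w_i$ is decreasing, the sum on the right of \eqref{eq:abel} is at most $\Xi=\sum_{i\le d}\xi_i$.

From $\alpha_{i+1}^2/w_i=(1-y_i)z_{i+1}$ we obtain $\xi_i=z_i-z_{i+1}+y_iz_{i+1}$. Summing over $i$ gives $\sum_iy_iz_{i+1}=\Xi-z_1\le\Xi$. On the other hand,
\[
\xi_i=y_i+\frac{2a_i\alpha_{i+1}}{w_i}\le1+2\sqrt{y_iz_{i+1}}\le3+\tfrac12y_iz_{i+1}.
\]
Therefore $\Xi\le3d+\Xi/2$, that is, $\Xi\le6d$. \qed

\end{document}
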